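# Large-Batch Differentially Private SGD in a Constant Number of Black-Box Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD (DP-SGD) clips the gradient of every example, which is expensive when the network is available only through automatic differentiation. Bu, Gopi, Kulkarni, Lee, Shen and Tantipongpipat estimate the gradient norms by random projections, at the price of a tradeoff between running time and privacy. We show that this tradeoff disappears asymptotically for large batches.

Suppose that an iteration uses $n$ examples and that one differentiation call handles $B\le n^{1/2-\alpha}$ of them, for a fixed $\alpha>0$. Suppose also that $\varepsilon$ is fixed, the noise multiplier is at most $n^{o(1)}$, and the dimension $d$, the number of iterations and $1/\delta$ are polynomial in $n$. Our algorithm makes a constant number of passes over the batch and stores $O(d+n)$ numbers. For arbitrary gradients it matches the $(\varepsilon,\delta)$ guarantee of DP-SGD, up to factors $1+o(1)$ in the noise multiplier and in $\delta$. With high probability it clips no example more than DP-SGD does, and its one additional noise term is a vanishing fraction of the sampling noise.

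Clipping alone cannot do this. Enforcing the usual norm bound within a factor $1+\gamma$, with failure probability $\beta$, takes $\Omega(\min\{B,d,\log(1/\beta)/\gamma^2\})$ passes for every $n$. Our algorithm measures only the part of each gradient that the other examples do not share, and uses those examples to hide the rest.

## 1 Introduction

Models trained on personal data can reveal that data. Differential privacy [DMNS06] limits what they reveal about any one example.

**Definition 1.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\varepsilon\Pr[\mathcal A(X')\in O]+\delta$ for all events $O$ and all datasets $X,X'$ that differ by adding or removing one example.

The standard private training algorithm is DP-SGD [ACG+16]. We scale its clipping norm to $1$. Given per-sample gradients $g_1,\dots,g_n\in\mathbb R^d$, one iteration releases
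$$\sum_i\bar g_i+\mathcal N(0,\sigma^2I_d),\qquad \bar g_i=\min\{1,1/\|g_i\|\}\,g_i .$$
Private training benefits from very large $n$, sometimes in the millions [AGG+22]. The hardware processes a much smaller number $B$ of examples at once, so one *pass* over the batch consists of $n/B$ differentiation calls. Non-private SGD needs one pass. DP-SGD also needs the norms $\|g_i\|$, which backpropagation does not return. There are four main ways to obtain them.

- **One example at a time.** This works for every network but costs $B$ passes.
- **Vectorization.** The $B$ gradients can be computed together [SVK21], but storing them takes $Bd$ numbers.
- **Layer-specific methods.** Exact formulas are available for many layers [Goo15, LK21, LTLH22, BWZK23a]. Recent work replaces these by randomized trace estimators [UAG+26, Zha26]. All of these methods look inside the network.
- **JL projections.** DP-SGD-JL [BGK+21] estimates all the norms from $r$ Jacobian-vector products and treats the network as a black box.

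In DP-SGD-JL a large gradient is clipped to the random norm $Z_r=(\chi^2_r/r)^{-1/2}$, whose tail $\Pr[Z_r>s]$ has order $s^{-r}$. For constant $r$ and $\varepsilon$, a single release therefore needs $\sigma=\Omega(\delta^{-1/r}/\sqrt{\log(1/\delta)})$. To see this, take one large gradient and test whether the output exceeds $\sigma\sqrt{2\log(1/\delta)}$ in its direction.

This leaves open the question behind [BGK+21]. Can a black-box algorithm have the privacy and noise of DP-SGD at a constant multiple of the cost of SGD? We show that it can when $n$ is polynomially larger than $B^2$.

| Method | Passes | Extra memory | Noise multiplier relative to DP-SGD |
|---|---|---|---|
| One example at a time | $B$ | $O(d)$ | $1$ |
| DP-SGD-JL, constant $r$ | $O(1)$ | $O(d+B)$ | $n^{\Omega(1)}$ |
| This paper, $B\le n^{1/2-\alpha}$ | $O(1)$ | $O(d+n)$ | $1+n^{-\Omega(1)}$ |

*Table 1. Black-box methods for one release, with $\varepsilon,\alpha$ constant, $\delta=n^{-\Theta(1)}$ and $d\le n^{O(1)}$. The last method also adds the small noise term $V$ of Theorem 1.1.*

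### 1.1 Our Contributions and Techniques

Call a mechanism $(\mu,\beta)$-GDP if it is $\mu$-Gaussian differentially private up to total variation distance $\beta$ (Definition 4.1). One DP-SGD release is $(1/\sigma,0)$-GDP. Throughout, $B$ divides $n$.

**Theorem 1.1.** There is an absolute constant $c_0$ with the following property. Let $\sigma>0$ and $0<\beta\le1/2$, and let $L$ be an integer with
$$L\ge\max\{\sigma,\ c_0\log(nd/\beta)\},\qquad n\ge B^2L^{48}.\tag{1}$$
Then Algorithm 1 satisfies the following for arbitrary $g_1,\dots,g_n\in\mathbb R^d$.

1. **Cost.** It makes $3r+2$ passes, where $r=O(\log(n/\beta)/\log L)$. It stores $O(d+rn)$ numbers and performs $O(d\log d+n)$ further operations per call on average.
2. **Accuracy.** It selects weights $a_i$ and an implicit matrix $V\succeq0$, and outputs $\sum_ia_ig_i+\mathcal N(0,\sigma^2I+V)$. With probability at least $1-\beta$,
$$\min\{1,1/\|g_i\|\}\le a_i\le1\ \text{ for all }i,\qquad V\preceq L^{-4}\sum_i\bar g_i\bar g_i^{\top}.$$
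3. **Privacy.** It is $\big((1+9/L)/\sigma,\ \beta\big)$-GDP.

In particular, if all gradients have norm at most $1$, then with probability $1-\beta$ every weight is exactly $1$. Poisson sampling at rate $p$ already gives DP-SGD noise of covariance $(1-p)\,\mathbb E\sum_i\bar g_i\bar g_i^\top$. For $p\le1/2$, the bound on $V$ is thus on average an $O(L^{-4})$ fraction of that noise in every direction.

We call the resulting optimizer DP-SGD-Res, for residual clipping.

**Corollary 1.2.** Fix $\alpha,\varepsilon>0$. Let $n\to\infty$ with $B\le n^{1/2-\alpha}$ and $\sigma_0\le n^{o(1)}$, and with $d$, $1/\delta$ and the number of iterations bounded by a fixed polynomial in $n$. Use Poisson sampling with expected batch size at most $n/2$. Suppose that $f$-DP accounting certifies $(\varepsilon,\delta)$-DP for DP-SGD with noise multiplier $\sigma_0$. Then DP-SGD-Res with noise multiplier $(1+n^{-\Omega(\alpha)})\sigma_0$ is $(\varepsilon,(1+1/n)\delta)$-DP and makes $O(1/\alpha)$ passes per iteration.

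Algorithm 1 may shrink a large gradient less than DP-SGD does. Section 3.3 gives a variant with three more passes and the same privacy, in which each such gradient has nearly the same mean contribution as in DP-SGD. The variant adds total variance at most $2nB$.

Our second theorem shows that the usual route to privacy, a bound on each weighted gradient, cannot give these results.

**Theorem 1.3.** There is an absolute constant $c>0$ such that the following holds for $0<\gamma\le1$ and $0<\beta\le c$. Suppose that an adaptive randomized algorithm makes at most $Rn/B$ calls and outputs weights $a_1,\dots,a_n$. Suppose that for every input and every $i$, with probability at least $1-\beta$,
$$a_i\ge\min\{1,1/\|g_i\|\}\quad\text{and}\quad\|a_ig_i\|\le1+\gamma .$$
Then $R\ge c\min\{B,\ d,\ \log(1/\beta)/\gamma^2\}-1$.

For example, take $B=L^2$, $n=d=1/\beta=L^{52}$ and $\sigma=1$. Clipping to norm $1+9/L$ then needs $\Omega(B)$ passes, so it gains only a constant factor from batching. The privacy that such clipping would provide is available, up to $\beta$, in $O(1)$ passes.

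**Techniques.** Let $s=\sum_{j\in S}u_jg_j$ be a randomly signed sum over $B$ examples. Then $u_i\langle g_i,s\rangle$ equals $\|g_i\|^2$ plus cross terms. Two calls therefore give all $B$ norms when the gradients are nearly orthogonal. The obstacle is the directions that many gradients share. We deal with them in three steps.

- We learn the directions in which $\sum_ig_ig_i^\top$ exceeds a threshold $\Lambda$, and filter them out of $s$. This takes one pass, is done privately, and uses only a low-dimensional sketch.
- The filtered test measures the *residual* norm of each gradient. Its cross terms have variance roughly $B\Lambda/n$, so a median of a few tests is very accurate.
- We never measure the shared part accurately. Instead we perturb each example's weight by a tiny Gaussian. In a shared direction many of these perturbations add up, and together they hide any one example.

Learning the filter needs $\Lambda\gg B$, and the test needs $\Lambda\ll n/B$. This is the source of the condition $n\gg B^2$. Each weight now depends on other examples, and the privacy proof must also control that dependence.

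**Earlier ideas that we use.** Our first step is the estimator of [BGK+21], used only for coarse scaling. The signed test is the diagonal estimator of [BKS07]. Removing large eigenvalues before probing underlies Hutch++ [MMMW21] and its versions for diagonals and row norms [BN22, SL22]. We privatize a second-moment matrix as in [DTTZ14].

Gradient subspaces learned from public data are used to reduce noise in [ZWB21, YZCL21], and the latter also treats the residual separately. Gaussian combinations of data rows provide privacy in [BBDS12], as does noise shaped by the empirical covariance in [BGS+21]. To our knowledge, the use of such noise to avoid norm estimation is new, as is the resulting constant-pass guarantee.

**Limitations.** The results are asymptotic and assume exact arithmetic. The exponent $48$ is not optimized, and (1) does not hold at current batch sizes. We report no experiments. We do not know whether $n\gg B^2$ is necessary.

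## 2 DP-SGD-Res Algorithm

### 2.1 Black-box access to gradients

During an iteration the parameters $\theta$ are fixed, and so are the vectors $g_i$, the gradients of the per-sample losses at $\theta$. A *call* chooses $S\subseteq[n]$ with $|S|\le B$ and returns one of
$$\texttt{vjp}(S,u)=\sum_{i\in S}u_ig_i,\qquad \texttt{jvp}(S,v)=\big(\langle g_i,v\rangle\big)_{i\in S}.$$
These are the reverse and forward modes of automatic differentiation, and they are the two operations used by DP-SGD-JL.

Let $x_i=\kappa_i\Pi g_i$ for known scalars $\kappa_i$ and a known matrix $\Pi$. The vectors $x_i$ can be accessed in the same two ways, at one call each:
$$\sum_{i\in S}u_ix_i=\Pi\,\texttt{vjp}\big(S,(\kappa_iu_i)_i\big),\qquad \langle x_i,v\rangle=\kappa_i\,\texttt{jvp}(S,\Pi^\top v)_i .\tag{2}$$

### 2.2 Algorithm

Assume (1), and pad $d$ to a power of two. Let $r$ be the least odd integer that is at least $4\log(20n/\beta)/\log L$. Set
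$$\Lambda=\frac{n}{BL^{18}},\qquad D=2BL^{24},\qquad \nu=\sqrt B\,L^5,\qquad \tau=L^{-3},\qquad \eta=L^{-7}.$$
Then $\Lambda\ge BL^{30}$ and $D^2\le4n$. For large enough $c_0$ we also have $L\ge100$ and $r\le L$.

Fix a partition of $[n]$ into blocks of size $B$, called the *fixed blocks*. All signs below are uniform, and all random choices are fresh and independent. The vectors $h_i$ and $x_i$ are never formed individually.

> **Algorithm 1: one release of DP-SGD-Res**
>
> 1. **Coarse scaling** ($r$ passes). Draw $v_1,\dots,v_r\sim\mathcal N(0,I_d)$. Compute $m_i^2=\frac1r\sum_j\langle g_i,v_j\rangle^2$ and $\kappa_i=\min\{1,\sqrt L/m_i\}$. Write $h_i=\kappa_ig_i$.
>
> 2. **Sketch** (no passes). Multiply the columns of the $d\times d$ Hadamard matrix, with entries $\pm1$, by random signs. Sample $D$ rows uniformly with replacement and divide by $\sqrt D$ to get $\Pi$. Write $x_i=\Pi h_i$.
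>
> 3. **Private filter** (one pass). Draw signs $u_i$, and compute $s_S=\sum_{i\in S}u_ix_i$ for each fixed block $S$. With $Z$ a $D\times D$ matrix of standard Gaussians, set
> $$Y=\sum_Ss_Ss_S^\top+\nu Z,\qquad \widehat\Sigma=\tfrac12(Y+Y^\top)+\tfrac{\Lambda}{L}I .$$
> Set $M=(I+\widehat\Sigma/\Lambda)^{-1}$ if $\widehat\Sigma\succeq0$, and $M=I$ otherwise.
>
> 4. **Residual norms** ($2r$ passes). For $j=1,\dots,r$, draw new signs $u_i$ and a uniformly random partition into blocks of size $B$. For each block $S$ compute
> $$s=\sum_{i\in S}u_ix_i,\qquad q_{ij}=u_i\langle x_i,Ms\rangle\quad(i\in S).$$
> Let $\hat q_i$ be the median of $q_{i1},\dots,q_{ir}$, and let $\rho_i=\sqrt{\max\{\hat q_i,0\}+3/L}$.
>
> 5. **Weights** (no passes). Set $w_i=\min\{1,(1+3/L)/\rho_i\}$.
>
> 6. **Release** (one pass). Draw $\xi_i\sim\mathcal N(0,1)$ and output
> $$y=\sum_i(w_i+\tau\xi_i)h_i+\mathcal N(0,\sigma^2I_d).$$

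In the notation of Theorem 1.1, $a_i=\kappa_iw_i$ and $V=\tau^2\sum_ih_ih_i^\top$.

To train on a dataset of at most $N$ examples, choose a sampling rate $p$ with $pN\le n/2$. In each iteration, select every example independently with probability $p$. Place the selected gradients in uniformly random distinct slots of $[n]$, and fill the other slots with zeros. If more than $n$ examples are selected, use zeros in all slots. Run Algorithm 1 and give $y$ to the optimizer.

## 3 Cost and Accuracy

By (2), the pass counts are as shown in Algorithm 1. The algorithm stores $O(1)$ vectors in $\mathbb R^d$, $O(r)$ numbers per example, and $O(1)$ matrices with $D^2\le4n$ entries. Applying $\Pi$ or $\Pi^\top$ takes $O(d\log d+D)$ operations. Applying $M$ or updating $Y$ takes $O(n)$. The matrix inversion takes $O(n^{3/2})$ operations, spread over at least $n/B\ge\sqrt n$ calls. This proves part 1 of Theorem 1.1.

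### 3.1 Concentration preliminaries

We use the following standard facts.

**(C1)** $\Pr[\chi^2_r/r\notin[1/L,L]]\le2(e/L)^{r/2}$, by the Chernoff bound.

**(C2)** [Pin94] For fixed vectors $y_j$ and random signs $u_j$,
$$\Pr\Big[\big\|\textstyle\sum_ju_jy_j\big\|^2>L\sum_j\|y_j\|^2\Big]\le2e^{-L/2}.$$

**(C3)** [Tro12] Let $y_j\in\mathbb R^m$ be independent with $\|y_j\|^2\le K$, and let $W=\sum_jy_jy_j^\top$. For $\lambda>0$ and $0<\gamma\le1$, except with probability $2m\exp(-\gamma^2\lambda/(3K))$,
$$-\gamma(\mathbb EW+\lambda I)\preceq W-\mathbb EW\preceq\gamma(\mathbb EW+\lambda I).$$
This is the matrix Chernoff bound for $W+\lambda I$, after conjugating by $(\mathbb EW+\lambda I)^{-1/2}$ and splitting $\lambda I$ into small deterministic summands.

**(C4)** [DS01] A $D\times D$ standard Gaussian matrix has operator norm at most $3\sqrt D$, except with probability $e^{-D/2}$.

Call a probability *tiny* if it is at most $(nd)^{O(1)}e^{-\Omega(L)}$, with absolute implied constants. We take $c_0$ large enough that all the tiny probabilities below sum to at most $\beta/2$.

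### 3.2 Estimating the residual norms

By (C1), except with probability $2n(e/L)^{r/2}\le2nL^{-r/4}\le\beta/10$, every $i$ satisfies $\|g_i\|^2/L\le m_i^2\le L\|g_i\|^2$. In that case, for all $i$,
$$\|h_i\|\le L,\qquad \kappa_i\ge\min\{1,1/\|g_i\|\},\qquad h_i=\max\{1,\|h_i\|\}\,\bar g_i .\tag{3}$$

The first lemma says that the sketch preserves how well one gradient is explained by the others. Its proof follows the usual analysis of the randomized Hadamard transform [AC09, Tro11].

**Lemma 3.1.** Suppose that $\|h_i\|\le L$ for all $i$. Except with tiny probability, for every $k$ and every $c\in\mathbb R^n$ with $c_k=0$, the vector $z=h_k-\sum_ic_ih_i$ satisfies
$$\big|\|\Pi z\|^2-\|z\|^2\big|\le\tfrac1L\big(\|z\|^2+1+\Lambda\|c\|^2\big).\tag{4}$$

*Proof.* Fix $k$. Let $A$ be the $d\times n$ matrix whose $k$th column is $h_k$ and whose other columns are $h_i/\sqrt\Lambda$. Then $\|A\|_F^2\le L^2+nL^2/\Lambda\le2BL^{20}$.

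Multiply $A$ on the left by the signed Hadamard matrix. Each row of the product is a randomly signed sum of the rows of $A$. By (C2), all $d$ rows have squared norm at most $2BL^{21}$, except with tiny probability. Condition on such signs.

The rows of $\Pi A$ are now independent and have squared norm at most $2BL^{21}/D=L^{-3}$. Also $\mathbb E[A^\top\Pi^\top\Pi A]=A^\top A$. Apply (C3) with $\lambda=1$ and $\gamma=1/L$, which fails with probability at most $2ne^{-L/3}$. Evaluating its conclusion at the vector with $k$th entry $1$ and other entries $-\sqrt\Lambda c_i$ gives (4). A union bound over $k$ completes the proof. ∎

Taking $c=0$ in (4) gives, for all $i$,
$$\big|\|x_i\|^2-\|h_i\|^2\big|\le(\|h_i\|^2+1)/L,\qquad \|x_i\|^2\le2L^2.\tag{5}$$
Write $\Sigma=\sum_ix_ix_i^\top$.

**Lemma 3.2.** Suppose that $\|x_i\|^2\le2L^2$ for all $i$. Except with tiny probability, Step 3 has $\|s_S\|^2\le2BL^3$ for every fixed block $S$, and
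$$\tfrac12\Sigma+\tfrac{\Lambda}{2L}I\preceq\widehat\Sigma\preceq\tfrac32\Sigma+\tfrac{3\Lambda}{2L}I .$$

*Proof.* The first claim follows from (C2). Let $y_S=s_S$ when $\|s_S\|^2\le2BL^3$, and let $y_S=0$ otherwise. We have $\mathbb E\sum_Ss_Ss_S^\top=\Sigma$, and $\|s_S\|^2\le2B^2L^2$ always. Hence
$$0\preceq\Sigma-\mathbb E\sum_Sy_Sy_S^\top\preceq4nBL^2e^{-L/2}I\preceq I .$$
Apply (C3) to the $y_S$ with $\gamma=1/2$ and $\lambda=BL^4$, which fails with probability at most $2De^{-L/24}$. So, except with tiny probability,
$$\tfrac12\Sigma-BL^4I\preceq\sum_Ss_Ss_S^\top\preceq\tfrac32\Sigma+BL^4I .$$
By (C4), the symmetrized noise has operator norm at most $3\nu\sqrt D\le5BL^{17}$, except with tiny probability. The lemma follows because $BL^4+5BL^{17}\le\Lambda/(2L)$. ∎

The squared residual norm of example $i$ is $q_i=x_i^\top Mx_i$. The next lemma shows that Step 4 estimates it accurately, and that one example has little total effect on the other estimates.

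**Lemma 3.3.** Suppose that $\|x_i\|^2\le2L^2$ for all $i$, and fix $\widehat\Sigma\succeq\frac12\Sigma$.

(a) Except with probability $\beta/20$, we have $|\hat q_i-q_i|\le\eta$ for all $i$.

(b) Fix $k$. Let $\hat q_i'$ be the estimates obtained when $x_k$ is replaced by $0$, with the same $M$, partitions and signs. Except with probability $\beta/10+e^{2-L/4}$, the conclusion of (a) holds for both inputs and
$$\sum_{i\ne k}(\hat q_i-\hat q_i')^2\le\eta^2L .$$

*Proof.* Since $t/(1+t)^2\le1/4$ for $t\ge0$, we have $M\Sigma M\preceq2M\widehat\Sigma M\preceq\frac\Lambda2I$. Thus for every $i$,
$$\frac{B-1}{n-1}\sum_{l\ne i}(x_i^\top Mx_l)^2\le\frac Bn\cdot\frac\Lambda2\cdot2L^2=\frac{\eta^2}{L^2}.\tag{6}$$

(a) If $S$ is the block of $i$ in round $j$, then $q_{ij}-q_i=\sum_{l\in S\setminus\{i\}}u_iu_l\,x_i^\top Mx_l$. Its second moment is the left side of (6). Hence $\Pr[|q_{ij}-q_i|>\eta]\le L^{-2}$.

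The median can fail only if at least $r/2$ of the independent rounds fail. This has probability at most $(2/L)^r\le L^{-r/2}\le\beta/(20n)$. Take a union bound over $i$.

(b) Part (a) applies to the second input too, since removing $x_k$ decreases $\Sigma$. When both sets of estimates are accurate, $|\hat q_i-\hat q_i'|\le2\eta$ for $i\ne k$.

Removing $x_k$ changes $q_{ij}$ only if $i$ and $k$ share a block in round $j$. The change then has size $|x_i^\top Mx_k|$. A median changes by at most the largest change among its arguments. Define
$$\psi_i=\min\Big\{1,\frac{(x_i^\top Mx_k)^2}{4\eta^2}\Big\},\qquad U=\sum_{j=1}^r\ \sum_{i\in S_j\setminus\{k\}}\psi_i ,$$
where $S_j$ is the block of $k$ in round $j$. When the estimates are accurate, these observations give $\sum_{i\ne k}(\hat q_i-\hat q_i')^2\le4\eta^2U$.

By (6), $\mathbb EU\le r/(4L^2)\le1$. Each $S_j\setminus\{k\}$ is a uniform sample without replacement. Sampling with replacement can only increase the expectation of a convex function of the sample sum [Hoe63]. Using $e^\psi\le1+(e-1)\psi$ on $[0,1]$, we get
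$$\mathbb Ee^U\le\exp\big((e-1)\mathbb EU\big)\le e^2 .$$
So $U\le L/4$, except with probability $e^{2-L/4}$. ∎

*Proof of part 2 of Theorem 1.1.* Let $\mathcal E$ be the event that (3) and the conclusions of Lemmas 3.1, 3.2 and 3.3(a) hold. It depends only on Steps 1–4, and $\Pr[\mathcal E]\ge1-\beta$.

Put $b_i^2=x_i^\top(I-M)x_i\ge0$. On $\mathcal E$, the sum $\rho_i^2+b_i^2$ lies between $\|x_i\|^2+2/L$ and $\|x_i\|^2+4/L$. By (5),
$$(1-1/L)\|h_i\|^2\le\rho_i^2+b_i^2\le(1+6/L)\max\{1,\|h_i\|^2\}.\tag{7}$$
Therefore $\rho_i\le(1+3/L)\max\{1,\|h_i\|\}$, which gives $w_i\ge1/\max\{1,\|h_i\|\}$. By (3),
$$1\ge a_i=\kappa_iw_i\ge\min\{\kappa_i,1/\|g_i\|\}\ge\min\{1,1/\|g_i\|\}.$$
Finally, (3) gives $h_ih_i^\top\preceq L^2\bar g_i\bar g_i^\top$. Since $\tau^2=L^{-6}$, the bound on $V$ follows. ∎

### 3.3 Matching DP-SGD on large gradients

DP-SGD is often run with a clipping norm so small that it normalizes every gradient [BWZK23b]. We can reproduce this behavior in expectation with three Gaussian projections of the shared part.

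> **Step 5′** (three passes). Factor $I-M=FF^\top$. For each fixed block draw $\zeta_1,\zeta_2,\zeta_3\sim\mathcal N(0,I_D)$. For each $i$ in that block set
> $$t_i^2=\sum_{j=1}^3\langle x_i,F\zeta_j\rangle^2,\qquad w_i=\int_0^{1/\rho_i}e^{-t_i^2s^2/2}\,ds .$$

Whatever the projections are, $w_i\le1/\rho_i$. This is why unlucky projections will cost no privacy.

**Theorem 3.4.** Assume (1) and use Step 5′ in place of Step 5. The privacy guarantee and the bound on $V$ in Theorem 1.1 still hold. Conditioned on any outcome of Steps 1–4 in $\mathcal E$,
$$\big\|\mathbb E[a_ig_i]-\bar g_i\big\|\le3/L\ \text{ whenever }\|g_i\|\ge1,\qquad \mathbb E\Big\|\sum_i(a_i-\mathbb Ea_i)g_i\Big\|^2\le2nB .$$

*Proof.* The matrix $V$ is unchanged, and Section 4 proves privacy for both weight rules. Since $t_i^2$ is distributed as $b_i^2\chi_3^2$,
$$\mathbb Ew_i=\int_0^{1/\rho_i}(1+b_i^2s^2)^{-3/2}\,ds=\frac1{\sqrt{\rho_i^2+b_i^2}} .$$
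If $\|g_i\|\ge1$, then $\|h_i\|\ge1$ and $h_i=\|h_i\|\bar g_i$. By (7), $\|h_i\|\,\mathbb Ew_i\in[1-3/L,\,1+1/L]$. This proves the first bound.

For the second, use $w_i\le1/\rho_i$, $w_i\le\sqrt{\pi/2}/t_i$ and $\mathbb E[1/\chi^2_3]=1$. They give $(\rho_i^2+b_i^2)\,\mathbb Ew_i^2\le1+\pi/2$. So by (7),
$$\|h_i\|^2\operatorname{Var}(w_i)\le\frac{\pi/2}{1-1/L}\le2 .$$
Each block therefore contributes variance at most $2B^2$, and the $n/B$ blocks are independent. ∎

To cover all norms at once, apply this variant to the vectors $(g_i,1)\in\mathbb R^{d+1}$, keep empty slots at zero, and discard the last output coordinate. On $\mathcal E$, every example then has mean contribution $(1\pm3/L)\,g_i/\sqrt{1+\|g_i\|^2}$, a smooth form of clipping. The extra variance is of lower order than the privacy noise when $\sigma^2d\gg nB$.

## 4 Privacy Analysis

### 4.1 $f$-DP preliminaries

For distributions $P,Q$, the tradeoff function $T(P\|Q)$ maps a type I error to the least achievable type II error when testing $P$ against $Q$. We write $\succeq$ also for the pointwise order on these functions. Let $\mathrm{Id}(t)=1-t$ and $G_\mu=T(\mathcal N(0,1)\|\mathcal N(\mu,1))$. For $\Gamma\succ0$, let $\|z\|_\Gamma^2=z^\top\Gamma^{-1}z$.

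**Proposition 4.1** ([DRS22]).

1. Post-processing cannot decrease a tradeoff function.
2. $T(\mathcal N(z,\Gamma)\|\mathcal N(z',\Gamma))=G_\mu$ with $\mu=\|z-z'\|_\Gamma$.
3. Suppose that the first outputs of two experiments have tradeoff at least $f$. Suppose also that, given any common value of the first output, their second outputs have tradeoff at least $f'$. Then the joint outputs have tradeoff at least $f\otimes f'$, the tradeoff of the product experiment. Moreover $\mathrm{Id}\otimes f=f$ and $G_\mu\otimes G_{\mu'}=G_{\sqrt{\mu^2+\mu'^2}}$.
4. $T(Q\|(1-p)Q+pP)=p\,T(Q\|P)+(1-p)\,\mathrm{Id}$.

By parts 1 and 3, we may condition on randomness that has the same law in both experiments.

For $\mathbf g=(g_1,\dots,g_n)$, let $\mathbf g^{-k}$ be $\mathbf g$ with $g_k$ replaced by $0$.

**Definition 4.1.** A mechanism $\mathcal A$ is $(\mu,\beta)$-GDP if for every $\mathbf g$ and $k$ there are distributions $P,Q$ with $T(Q\|P)\succeq G_\mu$ that are within total variation distance $\beta$ of $\mathcal A(\mathbf g)$ and $\mathcal A(\mathbf g^{-k})$, respectively.

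We also use the ridge regression identity. For $a,b>0$ and vectors $y_i$,
$$z^\top\Big(a^2I+b^2\sum_iy_iy_i^\top\Big)^{-1}z=\min_c\Big\{\frac{\|z-\sum_ic_iy_i\|^2}{a^2}+\frac{\|c\|^2}{b^2}\Big\}.\tag{8}$$
Both sides equal the least squared norm of a preimage of $z$ under the map $(v,\xi)\mapsto av+b\sum_i\xi_iy_i$.

### 4.2 Proof of privacy for Algorithm 1

Fix $\mathbf g$ and $k$, and put
$$\Sigma_{-k}=\sum_{i\ne k}x_ix_i^\top,\qquad \Gamma=\sigma^2I+\tau^2\sum_{i\ne k}h_ih_i^\top .$$
The matrix $\Gamma$ is the covariance of the noise that is present whether or not example $k$ participates. Call $\widehat\Sigma$ *good* if
$$\tfrac12\Sigma\preceq\widehat\Sigma\preceq\tfrac32\Sigma_{-k}+\tfrac{2\Lambda}{L}I .\tag{9}$$
Here $\Sigma$ always refers to the input $\mathbf g$. Under (5), $0\preceq\Sigma-\Sigma_{-k}\preceq2L^2I$, and $3L^2\le\Lambda/(2L)$. So Lemma 3.2 shows that, on either input $\mathbf g$ or $\mathbf g^{-k}$, the matrix $\widehat\Sigma$ is good except with tiny probability.

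The key lemma says that the residual norm, measured in the sketch, controls how visible $h_k$ is in the full space.

**Lemma 4.2.** If (4) holds and $\widehat\Sigma$ is good, then
$$\sigma^2\|h_k\|_\Gamma^2\le(1+4/L)\,q_k+2/L .$$

*Proof.* By (9), $M^{-1}\preceq(1+2/L)(I+\frac2\Lambda\Sigma_{-k})$. Inverting gives
$$x_k^\top\big(I+\tfrac2\Lambda\Sigma_{-k}\big)^{-1}x_k\le(1+2/L)\,q_k .$$
By (8) there is a vector $c$ with $c_k=0$ such that $z=h_k-\sum_ic_ih_i$ satisfies
$$\|\Pi z\|^2+\tfrac\Lambda2\|c\|^2\le(1+2/L)\,q_k .$$
Use the same $c$ in (8) for $\Gamma$, and then apply (4). Since $\sigma^2/\tau^2\le L^8$ and $\Lambda/L+L^8\le\Lambda/2$,
$$\begin{aligned}
(1-1/L)\,\sigma^2\|h_k\|_\Gamma^2&\le(1-1/L)\|z\|^2+L^8\|c\|^2\\
&\le\|\Pi z\|^2+(\Lambda/L+L^8)\|c\|^2+1/L\\
&\le(1+2/L)\,q_k+1/L .
\end{aligned}$$
Dividing by $1-1/L$ proves the lemma. ∎

We need two properties of the weights. Under Step 5, and under Step 5′ with $t_i$ held fixed,
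$$0\le w_i\le(1+3/L)/\rho_i,\qquad w_i\text{ is an }L^{3/2}\text{-Lipschitz function of }\hat q_i .\tag{10}$$
For the second property, note that $|\partial w_i/\partial\rho_i|\le2/\rho_i^2$ and $|\partial\rho_i/\partial\hat q_i|\le1/(2\rho_i)$ almost everywhere, and that $\rho_i^2\ge3/L$.

*Proof of part 3 of Theorem 1.1.* We compare the runs on $\mathbf g$ and $\mathbf g^{-k}$, and reveal the following to the adversary in order:

1. the randomness $\mathcal R_1$ of Steps 1 and 2, together with the signs of Step 3;
2. the matrix $Y$;
3. the randomness $\mathcal R_2$ of Steps 4 and 5′, together with $\xi_k$;
4. the output $y$.

Both $\mathcal R_1$ and $\mathcal R_2$ are independent of the input and of everything revealed before them. Given $\mathcal R_1$, the vectors $h_i,x_i$ for $i\ne k$ are the same in both runs.

*Removing bad events.* Call $\mathcal R_1$ good if, for the input $\mathbf g$, (3) and (4) hold and every fixed block has $\|s_S\|^2\le2BL^3$. Call $(\mathcal R_1,Y,\mathcal R_2)$ good if, in addition, $\widehat\Sigma$ is good, the conclusion of Lemma 3.3(b) holds, and $|\xi_k|\le L$. These conditions are functions of the revealed values and of the fixed pair $(\mathbf g,k)$. They do not depend on which input is being run.

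Modify both runs as follows. If $\mathcal R_1$ is bad, replace $Y$ and $y$ by a symbol $\bot$. If the triple is bad, replace $y$ by $\bot$. In either run, a modification occurs with probability at most $\beta/10+\beta/10+\beta/2\le\beta$. Let $P$ and $Q$ be the laws of the modified outputs on $\mathbf g$ and $\mathbf g^{-k}$.

*The matrix $Y$.* Fix a good $\mathcal R_1$, and let $S$ be the fixed block containing $k$. The two means of $Y$ differ in Frobenius norm by at most
$$2\|s_S\|\|x_k\|+\|x_k\|^2\le4\sqrt B\,L^{5/2}+2L^2\le\sqrt B\,L^3 .$$
This stage therefore has tradeoff at least $G_{\mu_1}$, where $\mu_1=\sqrt BL^3/\nu=L^{-2}\le1/(\sigma L)$.

*The output $y$.* Fix a good triple. Both runs now use the same $M$, and the same $t_i$ for $i\ne k$. Let $w_i$ and $w_i'$ be their weights. The remaining randomness consists of $(\xi_i)_{i\ne k}$ and the isotropic noise. So the two outputs are Gaussian with the same covariance $\Gamma$, and their means differ by
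$$\Delta=w_kh_k+\tau\xi_kh_k+\sum_{i\ne k}(w_i-w_i')h_i .$$
We bound the three terms in turn.

Since $q_k\le\hat q_k+\eta$, Lemma 4.2 gives $\sigma^2\|h_k\|_\Gamma^2\le(1+4/L)\rho_k^2$. By (10),
$$\sigma\|w_kh_k\|_\Gamma\le(1+3/L)(1+2/L)\le1+6/L .$$
Since $\Gamma\succeq\sigma^2I$,
$$\sigma\|\tau\xi_kh_k\|_\Gamma\le\tau|\xi_k|\|h_k\|\le1/L .$$
By (10) and Lemma 3.3(b), the vector $c=(w_i-w_i')_{i\ne k}$ has norm at most $L^{3/2}\eta\sqrt L=L^{-5}$. Using this $c$ in (8) gives
$$\sigma\Big\|\sum_{i\ne k}(w_i-w_i')h_i\Big\|_\Gamma\le\frac{\sigma\|c\|}{\tau}\le1/L .$$
Hence $\|\Delta\|_\Gamma\le\mu_2:=(1+8/L)/\sigma$.

Given a bad history, the corresponding stage outputs $\bot$ in both runs, so the same tradeoff bounds hold trivially. Proposition 4.1 now gives $T(Q\|P)\succeq G_\mu$ with $\mu=\sqrt{\mu_1^2+\mu_2^2}\le(1+9/L)/\sigma$. ∎

### 4.3 Privacy of the whole training run

For $J$ iterations with sampling rate $p$ and noise multiplier $1/\mu$, the $f$-DP accountant for DP-SGD uses the curve
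$$f^*=\big(pG_\mu+(1-p)\,\mathrm{Id}\big)^{\otimes J}.$$
We say that it *certifies* $(\varepsilon,\delta)$ if every pair of distributions with tradeoff at least $f^*$ satisfies the inequality of Definition 1.1 in both directions.

**Theorem 4.3.** Assume (1) and $pN\le n/2$, and let $\mu=(1+9/L)/\sigma$. If $f^*$ certifies $(\varepsilon,\delta)$, then $J$ iterations of DP-SGD-Res are $(\varepsilon,\ \delta+2(1+e^\varepsilon)J\beta)$-DP on datasets of size at most $N$.

*Proof.* Fix datasets $X$ and $X\cup\{x\}$, and fix the history before an iteration. Condition on the sample $S$ drawn from $X$. By the Chernoff bound, $\Pr[|S|\ge n]\le e^{-n/6}\le\beta$. In that case let both $P$ and $Q$ be the point mass at $\bot$.

Otherwise, condition also on a uniform placement of $S\cup\{x\}$ in the slots. Setting the slot of $x$ to zero gives a uniform placement of $S$. The inputs with and without $x$ thus have the form $\mathbf g$ and $\mathbf g^{-k}$, and we take the pair $P,Q$ from Section 4.2.

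Averaging over $S$ and the placement gives $\bar P,\bar Q$ with $T(\bar Q\|\bar P)\succeq G_\mu$. The iteration on $X$ is within total variation distance $2\beta$ of $\bar Q$. The iteration on $X\cup\{x\}$ is within $2\beta$ of $(1-p)\bar Q+p\bar P$. These laws are explicit and depend measurably on the history.

Substitute them for the true iterations. This changes the law of each full run by at most $2J\beta$ in total variation. By parts 3 and 4 of Proposition 4.1, the substituted runs have tradeoff at least $f^*$, so they satisfy the $(\varepsilon,\delta)$ inequalities. Returning to the true runs adds at most $2(1+e^\varepsilon)J\beta$ to $\delta$. ∎

*Proof of Corollary 1.2.* Take $L=\lfloor n^{\alpha/24}\rfloor$, $\sigma=(1+9/L)\sigma_0$ and $\beta=\delta/(2n(1+e^\varepsilon)J)$. For large $n$, condition (1) holds and $r=O(1/\alpha)$. Apply Theorem 4.3 with $\mu=1/\sigma_0$. ∎

### 4.4 The cost of per-sample clipping

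We finish by proving Theorem 1.3. The hard inputs lie in a subspace of dimension at most $B$, where neither kind of call reveals more than $B$ numbers.

*Proof of Theorem 1.3.* Let $m=\lfloor\min\{B,\ d,\ c_1\log(1/\beta)/\gamma^2\}\rfloor$ for a small absolute constant $c_1$. If $m$ is below any given absolute constant, the theorem is trivial for small enough $c$. So assume that $m$ is large. It suffices to derive a contradiction from $R\le m/100$.

Draw the $g_i$ independently from $\mathcal N(0,I_m/m)$ on the first $m$ coordinates, and fix the algorithm's coins. Each call reveals at most $B$ linear functionals of the $nm$ Gaussian coordinates, and these functionals are determined by the earlier answers. By induction over the calls, the input given the transcript is Gaussian with covariance $(I-W)/m$, where $W$ is an orthogonal projection of rank at most $Rn$.

Choose $i$ uniformly. With probability at least $0.9$, the $i$th diagonal $m\times m$ block of $W$ has trace at most $10R\le m/10$. Call this event $\mathcal F$. On $\mathcal F$, at most $m/5$ eigenvalues of that block exceed $1/2$. Given the transcript and $i$, we can therefore write
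$$g_i=g^0+\zeta/\sqrt{2m},$$
where $\zeta$ is a standard Gaussian on a subspace $E$ of dimension at least $4m/5$, independent of $g^0$.

Let $m'=\lfloor m/2\rfloor$. Condition on $g^0$, and choose an $m'$-dimensional subspace $E'\subseteq E$ orthogonal to $g^0$. Condition also on the component of $\zeta$ orthogonal to $E'$. Then
$$\|g_i\|^2=\omega+\frac{\chi-m'}{2m},$$
where $\omega$ and $a_i$ are determined by the conditioning, and $\chi$ has conditional law $\chi^2_{m'}$.

Unconditionally, $\|g_i\|^2$ has mean $1$ and variance $2/m$. The last term in the display has mean $0$ and variance at most $1/(4m)$. Apply Chebyshev's inequality to these two variables with deviations $5/\sqrt m$ and $2/\sqrt m$. With probability at least $0.9-\frac2{25}-\frac1{16}>\frac12$, the event $\mathcal F$ holds and $|\omega-1|\le7/\sqrt m$. There are then two cases.

- If $a_i<1$, the algorithm fails whenever $\|g_i\|\le1$. This happens if $\chi\le m'-14\sqrt m$. By the central limit theorem, that has probability at least an absolute constant for large $m$.
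- If $a_i\ge1$, the algorithm fails whenever $\|g_i\|^2>1+3\gamma$. This happens if $\chi>m'+14\sqrt m+6\gamma m$.

There are absolute constants $c_2,C_2>0$ with $\Pr[\chi^2_{m'}>m'+s]\ge c_2\exp(-C_2s^2/m')$ for all $s\ge0$ [ZZ20]. So the overall failure probability is at least $c_3\exp(-C_3\gamma^2m)$ for absolute constants $c_3,C_3>0$. This remains true after averaging over the coins.

Choosing $c_1\le1/(2C_3)$ makes this probability at least $c_3\sqrt\beta$. For $\beta<c_3^2$ it exceeds $\beta$, which is a contradiction. ∎
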